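\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Universality of the purity distribution for random mixed states\\ with a scale invariant convex interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N\times N$ random density matrices $\sigma$ whose eigenvalues interact through a homogeneous pair weight, under a convexity and regularity assumption in logarithmic variables. The class contains the generalized Bures states with $-2\le n<2$, and the Wigner--Yanase and Bogoliubov--Kubo--Mori states. For every $q>1$, we determine the logarithm of the density of $\mathrm{Tr}\,\sigma^q$ on its whole range, with an error $O(N\ln N)$ except at superpolynomially small distance from the endpoints. We also prove a local Gaussian limit theorem. Above a threshold lying below the mean, the answer is explicit and depends on the ensemble through two constants only. Below that threshold it is variational. The first order transition occurs at a point different from the one predicted by Borot and Nadal. For generalized Bures states with $|n|<2$ we also find the exponent of the other transition, which depends on $q$ when $q$ is close to $1$.
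\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Which random states?}

A mixed state of an $N$-level system is a nonnegative Hermitian matrix $\sigma$ of unit trace. Unitary invariance leaves the law of its eigenvalues $\lambda_1,\dots,\lambda_N$ free. A common way to choose this law is to normalize the volume of a Riemannian metric \cite{Hall,Petz}. For the usual metrics the result has the form
\begin{equation}\label{law}
\boxed{\mathcal P(\lambda_1,\dots,\lambda_N)\propto\delta\Big(\sum_i\lambda_i-1\Big)\prod_i\lambda_i^{\theta-1}\prod_{i<j}e^{-2\theta K(\lambda_i,\lambda_j)}}
\end{equation}
where $\theta>0$ and, for some even function $G$,
\[
K(x,y)=-\ln\max(x,y)+G\big(\ln(x/y)\big).
\]
The pair weight is thus homogeneous of degree $2\theta$. Throughout the article we assume that $G$ is $C^2$ on $(0,\infty)$ and that
\begin{equation}\tag{A}\label{A}
0\le G''(t)\le\frac C{t^2},\qquad \lim_{t\to\infty}G'(t)=0,\qquad \theta G(t)=\ln\frac1t+O(1)\ \text{ as }t\to0^+ .
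\end{equation}
The following ensembles satisfy \eqref{A}.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
 & pair weight & $\theta$ & $\theta G(t)$, $t>0$\\ \hline
generalized Bures & $(x-y)^2/(x+y)^n$ & $1-\frac n2$ & $-\ln(1-e^{-t})+\frac n2\ln(1+e^{-t})$\\
Wigner--Yanase & $(\sqrt x-\sqrt y)^2$ & $\frac12$ & $-\ln(1-e^{-t/2})$\\
Bogoliubov--Kubo--Mori & $(x-y)\ln(x/y)$ & $\frac12$ & $-\frac12\ln(1-e^{-t})-\frac12\ln t$
\end{tabular}
\end{center}
In the first line $-2\le n<2$. The value $n=0$ gives Hilbert--Schmidt states and $n=1$ gives Bures states. The last ensemble (BKM for short) was introduced by Miller \cite{Miller}.

\subsection{Statistical properties of the purity: earlier work}

How pure a state is can be measured by $\Sigma_q=\sum_i\lambda_i^q$ with $q>1$. The purity is $\Sigma_2$, and $(1-q)^{-1}\ln\Sigma_q$ is the R\'enyi entropy.

For Hilbert--Schmidt states, the large deviations of $\Sigma_q$ were computed by saddle point methods in \cite{Facchi08,NMV,Facchi19}. The closest work to ours is that of Borot and Nadal \cite{BN}, who introduced generalized Bures states and treated $q=2$, $0<n<2$. They found three regimes for $s=N\Sigma_2$. In regimes {\bf I} and {\bf II} the logarithm of the density has order $N^2$. In regime {\bf III}, where one eigenvalue leaves the others, it has order $N^{3/2}$. Their derivation is a saddle point computation, in which the one-eigenvalue scenario is assumed, and it relies on the exact solution of the $O(n)$ model.

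At finite $N$, moments are known for Bures states \cite{SZ,OSZ,WHW}, and averages for BKM states \cite{SW}. Augeri \cite{Augeri} proved large deviation principles driven by large eigenvalues for traces in $\beta$-ensembles. We know of no proof of the three-regime picture for Bures states, and of no result on the large deviations of $\Sigma_q$ for the last two ensembles of the table.

\subsection{Relation with a convex gas}

In the variables $t_i=\ln\lambda_i$, the law \eqref{law} describes a gas on the line whose interaction is convex and, up to a one-body term, translation invariant. These two properties can replace exact solvability. We use them to prove the picture of \cite{BN} for all $q>1$ and all ensembles satisfying \eqref{A}, with a uniform error bound. They also explain why the rate function above regime {\bf I} is the same for all these ensembles after rescaling.

Several tools are borrowed. Equilibrium measures in power potentials are written as mixtures of dilates of one measure, as for the Ullman distributions \cite{ST}. To pass between measures and configurations we adapt the quantile construction of \cite{BG} and the spacing of particles of \cite{MMS}. Gaussian fluctuations are obtained from tilted measures, in the spirit of \cite{Joh}. Variances are controlled by convexity \cite{BL}, as has been done for gradient fields \cite{NS} and Riesz gases \cite{Boursier}.

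\subsection{Outline}

Section \ref{sec:res} states the results and section \ref{sec:gas} sets up the Coulomb gas. Regime {\bf II} is solved in section \ref{sec:II}. Section \ref{sec:III} treats regime {\bf III} and completes the proof of the main theorem. Section \ref{sec:I} concerns the entrance into regime {\bf I}. The typical value of $\Sigma_q$ and its Gaussian fluctuations are derived in the appendices.

\section{Statistical properties of the random states}\label{sec:res}

We fix $q>1$ and write $\Sigma_q=S=N^{1-q}s$, so that $1<s<N^{q-1}$. Let $p_N(s)$ be the probability density of $s$, in the version given by Eqn~\eqref{dens} below. The constants $C,c>0$ depend only on $\theta,G,q$, and $N$ is always large enough in terms of these. We write $f\asymp g$ for $cg\le f\le Cg$.

\subsection{Typical purity}

For real $k$ and $p>0$, set
\begin{equation}\label{Mp}
A(k)=1+2\int_0^\infty(1-\cos ku)\,G''(u)\,\dd u,\qquad
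M_p=\exp\Big\{-\frac p\pi\int_0^\infty\frac{\ln A(k)}{p^2+k^2}\,\dd k\Big\}.
\end{equation}
The typical value of $s$ will be
\begin{equation}\label{sbar}
\boxed{\bar s=\frac{2^qM_q}{(q+1)M_1^q}}
\end{equation}
For generalized Bures states with $n=-2\cos\pi\mu$ and $0<\mu<1$, we find in Appendix \ref{app:M} that
\begin{equation}\label{MB}
M_p=\frac{2^p\cos(\pi\mu/2)}{\pi\,\Gamma(p+1)}\,\Gamma\Big(\frac{p+1+\mu}2\Big)\Gamma\Big(\frac{p+1-\mu}2\Big).
\end{equation}
For Wigner--Yanase and BKM states we find respectively
\begin{equation}\label{MW}
M_p=\frac{\Gamma(2p+\frac12)}{\sqrt\pi\,\Gamma(2p+1)},\qquad M_p=\frac{(p/e)^p}{\Gamma(p+1)}.
\end{equation}
At $q=2$ this gives the known value $\bar s=5/2$ for Bures states \cite{SZ}, and the values $70/27$ and $8/3$ for the other two ensembles.

\subsection{Our results: distribution of $\Sigma_q$}

Let $\cM$ be the set of probability measures $\nu$ on $(0,\infty)$, with bounded support, for which both terms of $K$ are $\nu\otimes\nu$-integrable. Put
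\[
E(\nu)=\iint K\,\dd\nu\,\dd\nu,\quad m_p(\nu)=\int x^p\dd\nu,\quad s(\nu)=\frac{m_q(\nu)}{m_1(\nu)^q},\quad J(\nu)=E(\nu)+\ln m_1(\nu)-J_0,
\]
where $J_0$ is chosen so that $\inf J=0$. Both $J$ and $s(\cdot)$ are invariant under dilations. For $s>1$ let
\[
\Phi(s)=\inf\{J(\nu):\nu\in\cM,\ s(\nu)\le s\}.
\]
Next, define a function $\varphi$, which depends only on $q$, by the parametrization
\begin{equation}\label{phi}
\boxed{r(z)=\frac{1+\frac{q+1}2z}{(1+z)^q},\qquad \varphi\big(r(z)\big)=\ln(1+z)-z+\frac{q+1}{2q}z^2,\qquad z\ge-\frac1{q+1}}
\end{equation}
The map $r(z)$ decreases from $r_0=\frac12(1+1/q)^q>1$ to $0$, and $\varphi'(r(z))=-2z(1+z)^q/(q(q-1))$. Hence $\varphi$ increases on $[1,r_0]$, and
\begin{equation}\label{v}
\varphi(s/\bar s)\sim\frac{(s-\bar s)^2}{2v}\quad\text{as }s\to\bar s,\qquad v=\frac{q(q-1)^2}4\,\bar s^2 .
\end{equation}
Finally, let $s_N(T,r)=N^{q-1}T^q+(1-T)^q\bar s r$. This is the value of $s$ for one eigenvalue $T$ together with a bulk whose own rescaled purity is $\bar s r$. Set
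\begin{equation}\label{Psi}
\Psi_N(s)=\begin{cases}\Phi(s),& s\le\bar s,\\[2pt]
\min\big\{\varphi(r)-\ln(1-T):\ 0\le T<1,\ 1\le r\le r_0,\ s_N(T,r)\ge s\big\},& s\ge\bar s.\end{cases}
\end{equation}
The quantity to be minimized increases in both variables, so a minimizer has $s_N(T,r)=s$.

\begin{theorem}\label{main}
Assume \eqref{A} and let $q>1$. There are $C$ and $N_0$ such that, for all $N\ge N_0$ and all $s\in(1,N^{q-1})$,
\begin{equation}\label{eq:main}
\boxed{\big|\ln p_N(s)+\theta N^2\Psi_N(s)\big|\le CN\ln L,\qquad L=\frac{N}{(1-S)\min(1,s-1)}}
\end{equation}
\end{theorem}

We now describe what this means in each regime. Assumption \eqref{A} remains in force.

\subsubsection{Regime {\bf II}}

\begin{theorem}\label{thII}
There is $s_1\in(1,\bar s)$ such that $\Phi(s)=\varphi(s/\bar s)$ for $s_1\le s\le\bar s$, and $\Phi(s)>\varphi(s/\bar s)$ for $1<s<s_1$. For every ensemble, $s_1/\bar s\le r\big(\frac{q-1}{q+1}\big)$.
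\end{theorem}

So on the whole range $s\ge s_1$, the main term of Eqn~\eqref{eq:main} depends on the ensemble only through $\theta$ and $\bar s$. For generalized Bures states and $q=2$, $\theta\varphi(s/\bar s)$ is the function $\Phi_{II}$ of \cite{BN}, with $b=\bar b/(1+z)$ in their notation.

When $|s-\bar s|=O(\sqrt{\ln N/N})$, the error in Eqn~\eqref{eq:main} hides the main term. The next theorem covers a larger window.

\begin{theorem}\label{thG}
The mean of $s$ is $\langle s\rangle=\bar s+O(\sqrt{\ln N/N})$, and $\Var s\sim v/(\theta N^2)$. Uniformly for $|s-\langle s\rangle|\le N^{-1/2}\ln N$,
\[
p_N(s)=(1+o(1))\,N\sqrt{\frac\theta{2\pi v}}\;\exp\Big\{-(1+o(1))\frac{\theta N^2(s-\langle s\rangle)^2}{2v}\Big\}.
\]
\end{theorem}

In particular, the R\'enyi entropy has Gaussian fluctuations with asymptotic variance $q/(4\theta N^2)$. This is $q/(2N^2)$ for Bures, Wigner--Yanase and BKM states alike.

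\subsubsection{Regime {\bf III}}

\begin{corollary}\label{corIII}
As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If $s=\bar s+yN^{-\frac{q-1}{2q-1}}$ with $y>0$ fixed, then
\[
-\ln p_N(s)\sim\theta N^{\frac{2q}{2q-1}}I(y),\qquad I(y)=\min_{0\le w\le y}\Big\{\frac{(y-w)^2}{2v}+w^{1/q}\Big\}.
\]
We have $I(y)=y^2/(2v)$ exactly when $y\le y_c$, where
\[
y_c=\frac{2q-1}{2(q-1)}\Big(\frac{(q-1)^3\bar s^2}2\Big)^{\frac q{2q-1}}.
\]
At $y_c$ the derivative of $I$ drops by a factor $2q-1$.
\item[(ii)] If $s>\bar s$ is fixed, then $-\ln p_N(s)\sim\theta N^{1+1/q}(s-\bar s)^{1/q}$.
\item[(iii)] If $S\in(0,1)$ is fixed, then $-\ln p_N(s)\sim-\theta N^2\ln(1-S^{1/q})$.
\end{enumerate}
\end{corollary}

For $q=2$, part (ii) proves the formula of \cite{BN} for regime {\bf III}. Part (i) places the transition at
\begin{equation}
\boxed{s_2=\bar s+\big(3\cdot2^{-5/3}+o(1)\big)\,\bar s^{4/3}N^{-1/3}}
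\end{equation}
In \cite{BN} the constant is $1$ instead of $3\cdot2^{-5/3}\approx0.945$, and the slopes have ratio $4$ instead of $3$. Those values come from comparing only $w=0$ and $w=y$, whereas the optimal $w$ jumps from $0$ to $2y/3$. A variational problem of the same form as $I$ governs sums of independent variables with stretched exponential tails \cite{Nagaev}. For the Hilbert--Schmidt purity, the formula in (iii) goes back to \cite{NMV}.

\subsubsection{Regime {\bf I}}

For $s<s_1$ the rate function is $\theta\Phi$, and we do not claim a closed form for it. For generalized Bures states and $q=2$, this is the minimal energy that \cite{BN} expresses with theta functions. For general $q$ we locate $s_1$ and find the exponent of the transition.

\begin{theorem}\label{thI}
Consider generalized Bures states with $n=-2\cos\pi\mu$ and $0<\mu<1$. Then
\[
s_1=\bar s\; r\Big(\frac{q-1+\mu}{(q+1)(1-\mu)}\Big),
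\]
and, as $\delta=s_1-s\to0^+$,
\[
\Phi(s)-\varphi(s/\bar s)\asymp\begin{cases}\delta^{1+1/\mu},&q>1+\mu,\\ \delta^{1+1/\mu}\,|\ln\delta|^{1-1/\mu},&q=1+\mu,\\ \delta^{2q/(q-1+\mu)},&1<q<1+\mu.\end{cases}
\]
\end{theorem}

For $n=1$ and $q=2$ this gives $s_1=315/256$ and the exponent $5/2$, in agreement with \cite{BN}. For Hilbert--Schmidt states, the transition is described in \cite{Facchi19} as third order, except at $q=1$ where it is fourth order. Theorem \ref{thI} shows that the exponent is $4q/(2q-1)\in(3,4)$ when $1<q<3/2$. Continuously varying exponents were predicted for traces of Gaussian matrices in \cite{VMS}.

\section{Coulomb gas method}\label{sec:gas}

Functions and measures are written in either of the variables $x$ and $t=\ln x$. Thus $K(t,t')=-\max(t,t')+G(t-t')$. By \eqref{A}, for $t>0$,
\begin{equation}\label{Gb}
0\le-G'(t)\le C/t,\qquad G(t)\ge-C\ln(2+t).
\end{equation}

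\subsection{Effective energy}

Since $G'(\infty)=0$, we have
\begin{equation}\label{tent}
G(t)=G(1)+\int_0^\infty\big[(u-|t|)_+-(u-1)_+\big]G''(u)\,\dd u,
\end{equation}
and the bracket has constant sign for each $t$. For a signed measure $\gamma$ let $F_\gamma(t)=\gamma((-\infty,t])$. Fubini's theorem gives
\[
-\iint\max(t,t')\,\dd\gamma\,\dd\gamma=\int\big(F_\gamma^2-\gamma(\mathbb R)^2\mathbf 1_{t>0}\big)\dd t,\qquad
\iint(u-|t-t'|)_+\dd\gamma\,\dd\gamma=\int\gamma([t,t+u])^2\dd t .
\]
Let $\nu$ be a probability measure with $m_1(\nu)\le1$, and suppose that $B=1+\|F_\nu\|_{L^2(-\infty,0)}$ is finite. Monotonicity of $F_\nu$ and Markov's inequality give the first bound below. The second then follows from Eqn~\eqref{Gb}:
\begin{equation}\label{coer}
\nu(|t|>R)\le CBR^{-1/2},\qquad E(\nu)\ge B^2/2-C.
\end{equation}
The part $u\le1$ of the integral \eqref{tent} differs from $G_+$ by a bounded function, and it defines a translation invariant Hilbert seminorm on measures. A probability measure with bounded support lies in $\cM$ exactly when this seminorm and $B$ are finite. So $\cM$ is convex, and $E$ is a finite quadratic form on its linear span. On that span,
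\begin{equation}\label{pos}
E(\gamma)\ge\int F_\gamma(t)^2\,\dd t\qquad\text{if }\gamma(\mathbb R)=0.
\end{equation}
In particular $E$ is convex on $\cM$.

\subsection{The gas against a wall}

Write $U^\nu(t)=\int K(t,t')\,\dd\nu(t')$.

\begin{lemma}\label{wall}
There are $\omega\in\cM$, whose support has right end $t=0$, and $\ell\in\mathbb R$ such that $U^\omega(t)=\ell$ for almost every $t<0$. For $t>0$, the function $g(t)=\ell-U^\omega(t)$ satisfies $0\le g(t)\le C(1+t)$.
\end{lemma}

\begin{proof}
Minimize $E$ among the measures of $\cM$ carried by $t\le0$. By Eqn~\eqref{coer}, a minimizing sequence is tight and integrates $\ln(2+|t|)$ uniformly. The function $K(t,t')+C\ln(2+|t|)+C\ln(2+|t'|)$ is nonnegative and lower semicontinuous for $t,t'\le0$. Hence a minimizer $\omega$ exists. Let $\ell=E(\omega)$.

The first variation gives $\int U^\omega\dd\nu\ge\ell$ for every competitor $\nu$. Take for $\nu$ normalized restrictions of Lebesgue measure and of $\omega$. We get $U^\omega\ge\ell$ almost everywhere on $t<0$, and $U^\omega=\ell$ holds $\omega$-almost everywhere. By lower semicontinuity, $U^\omega\le\ell$ on the support.

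The function $K(\cdot,t')$ is convex on each side of $t'$, nondecreasing on the left and strictly decreasing on the right. So $U^\omega$ is convex on the closure of each gap of the support, nondecreasing to the left of the support, and strictly decreasing to its right. It follows that $U^\omega\le\ell$ everywhere and that the support reaches $0$. The upper bound on $g$ follows from Eqn~\eqref{Gb}.
\end{proof}

We show in Appendix \ref{app:M} that the moments $m_p(\omega)$ are the numbers \eqref{Mp}. Until then, $M_p$ simply denotes $m_p(\omega)$.

\subsection{The finite gas}

A configuration is a vector $\bt=(t_1>\dots>t_N)$. We put $x_i=e^{t_i}$, $\lambda_i=x_i/\sum_jx_j$, $d_k=t_k-t_{k+1}$ and $D=t_1-t_N$. The symbols $m_p(\bt)$, $s(\bt)$ and $F_\bt$ refer to the empirical measure. Define
\[
H_0(\bt)=\sum_{i\ne j}K(t_i,t_j)-\sum_it_i,\qquad H(\bt)=H_0(\bt)+N^2\big(\ln m_1(\bt)-J_0\big).
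\]
The function $H$ is convex, and it depends only on the gaps:
\[
H=\sum_k(N-k)^2d_k+2\sum_{i<j}G(t_i-t_j)+N^2\ln(m_1/x_1)-N^2J_0 .
\]
The measure $\delta(\sum\lambda_i-1)\prod\dd\lambda_i/\lambda_i$ is Lebesgue measure in the gaps. Under \eqref{law}, the gaps therefore have density $Z^{-1}e^{-\theta H}$. By Eqn~\eqref{Gb},
\begin{equation}\label{conf}
H\ge D/2\qquad\text{when }D\ge N^3.
\end{equation}
At a configuration with $\Sigma_q=S$ we have $\lambda_1\ge1/N$ and $\lambda_2\ge(1-S)/(qN)$. Hence
\begin{equation}\label{ds}
\frac{\partial s}{\partial t_1}=qN^{q-1}\lambda_1\sum_j\lambda_j(\lambda_1^{q-1}-\lambda_j^{q-1})\ge c\,\frac{1-S}{N^2}\min(1,d_1).
\end{equation}
So, given $d_2,\dots,d_{N-1}$, at most one $d_1$ solves $s(\bt)=s$. Integrating over the gaps for which it exists, we get
\begin{equation}\label{dens}
Z\,p_N(s)=\int e^{-\theta H}\Big(\frac{\partial s}{\partial t_1}\Big)^{-1}\dd d_2\cdots\dd d_{N-1}.
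\end{equation}

Given $L\ge N$, put $\eta=L^{-q-10}$. We call $\bt$ \emph{separated} if all its gaps are at least $\eta$. The \emph{spread} $\tilde\bt$ of $\bt$ is defined by $\tilde t_i=t_i-(i-1)\eta$. It is separated, and its moments differ from those of $\bt$ by factors $1+O(N\eta)$. Since $G$ is nonincreasing, spreading raises $H_0$ and $H$ by at most $1$. Applying the last condition of \eqref{A} to the pair $(1,2)$ when $d_1<\eta$, we also get
\begin{equation}\label{spread}
e^{-\theta H(\bt)}\le C\eta^{-2}\min(1,d_1)^2\,e^{-\theta H(\tilde\bt)}.
\end{equation}
For separated $\bt$, let $\nu_\bt$ be the average of the uniform laws on the intervals $[t_i-\eta^2,t_i]$. By Eqn~\eqref{Gb}, this smearing changes each off-diagonal term of the energy by $O(\eta)$. The diagonal terms are at most $-t_i+C\ln L$. Thus
\begin{equation}\label{smear}
N^2E(\nu_\bt)\le H_0(\bt)+CN\ln L,\qquad N^2J(\nu_\bt)\le H(\bt)+CN\ln L .
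\end{equation}
Taking $L=N$ and using Eqn~\eqref{conf}, we obtain
\begin{equation}\label{crude}
H\ge-CN\ln N\ \text{ everywhere},\qquad \int e^{-cH}\,\dd d_1\cdots\dd d_{N-1}\le e^{O(N\ln N)}\ \text{ for each fixed }c>0.
\end{equation}
The next lemma goes in the opposite direction.

\begin{lemma}\label{disc}
Let $\nu\in\cM$ satisfy $m_1(\nu)=1$ and $E(\nu)\le L$. There is a separated $\bt$ such that
\[
H_0(\bt)\le N^2E(\nu)+CN\ln L,\qquad 1-N\eta\le m_1(\bt)\le1,\qquad m_q(\bt)\le m_q(\nu).
\]
If $\nu$ is carried by $x\le b$, then also $m_q(\bt)\ge m_q(\nu)-2b^q/N$.
\end{lemma}

\begin{proof}
Let $Q$ be the quantile function of $\nu$ in the variable $t$. Put $I_k=(\frac{k-1}N,\frac kN]$ and $\tau_k=\ln(N\int_{I_k}e^Q)$. Let $\bt$ be the spread of $(\tau_N,\dots,\tau_1)$. The claims on moments follow from Jensen's inequality and, for the last one, a telescoping sum.

Before spreading, the terms of $H_0$ not involving $G$ sum to $-\sum_k(2k-1)\tau_k$. Their counterpart in $N^2E(\nu)$ is $-N^2\int_0^12uQ(u)\,\dd u$. Jensen's inequality for the probability density $2N^2u/(2k-1)$ on $I_k$ gives
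\[
N^2\int_{I_k}2uQ(u)\,\dd u\le(2k-1)\Big(\tau_k+\ln\frac{2k}{2k-1}\Big)\le(2k-1)\tau_k+1 .
\]
So these terms produce an excess of at most $N+1$.

After spreading, pairs with $|k-l|\le2$ contribute at most $CN\ln L$ to the $G$ terms. For $l\ge k+3$, the term of the pair $(k,l)$ is at most the average of $G(Q(u')-Q(u))$ over $I_{k+1}\times I_{l-1}$. These squares and their mirror images cover $[0,1]^2$ up to a set of area at most $5/N$. By Eqns~\eqref{Gb} and \eqref{coer}, the integral of $G(Q(u')-Q(u))$ over that set is at least $-C\ln L/N$.
\end{proof}

\section{Regime {\bf II}}\label{sec:II}

\subsection{Optimal density}

For $p>0$, let $\rho_p$ be the convolution of $\omega$ with $pe^{pu}\mathbf 1_{u<0}\,\dd u$. It belongs to $\cM$ by Minkowski's inequality. Its density in $t$ and its moments are
\begin{equation}\label{rhop}
\rho_p(t)=p\int_{[t,0]}e^{p(t-t')}\dd\omega(t'),\qquad m_{p'}(\rho_p)=\frac p{p+p'}M_{p'} .
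\end{equation}
Extend $g$ by $0$ to $t\le0$. Since $K(t,t'+u)=K(t-u,t')-u$, we have for every $t$
\begin{equation}\label{Up}
U^{\rho_p}(t)=\ell+\frac1p-\int_{-\infty}^0g(t-u)\,pe^{pu}\dd u=\ell+\frac1p-c_pe^{pt}+\int_0^{t_+}g(t-u)\,pe^{pu}\dd u,
\end{equation}
where $c_p=p\int_0^\infty g(u)e^{-pu}\dd u$. The symmetry $\int U^{\rho_p}\dd\omega=\int U^\omega\dd\rho_p=\ell$ forces
\begin{equation}\label{cp}
c_p=\frac1{pM_p}.
\end{equation}
Combining the last three equations, we obtain
\begin{equation}\label{cauchy}
\boxed{\iint K\,\dd\rho_p\,\dd\rho_{p'}=\ell+\frac1{p+p'}}
\end{equation}
The function $G$ appears here only through the additive constant $\ell$. This is the source of universality.

For $z\ge-1/(q+1)$, define the signed measure
\[
\nu_z=(1-a)\rho_1+a\rho_q,\qquad a=\frac{q+1}{q-1}\,z .
\]
Its potential is
\begin{equation}\label{Uz}
\begin{gathered}
U^{\nu_z}=\text{const}-\frac{1-a}{M_1}\,x-\frac a{qM_q}\,x^q+\zeta_z,\\
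\zeta_z(t)=\int_0^{t_+}g(t-u)\big[(1-a)e^u+aqe^{qu}\big]\dd u .
\end{gathered}
\end{equation}
Note that $\zeta_z\ge0$ when $z\ge0$. Let $\kappa=\inf_{t<0}\rho_q(t)/\rho_1(t)$, which lies in $[0,1)$. By Eqn~\eqref{rhop} we have $\rho_q\le q\rho_1$. Hence $\nu_z$ is a probability measure exactly when
\begin{equation}\label{z1}
z\le z_1=\frac{q-1}{(q+1)(1-\kappa)} .
\end{equation}

\subsection{Minimal energy}

Let $\rho$ be the dilate of $\rho_1$ with mean $1$. Then $m_q(\rho)=\bar s$, and $2U^\rho=\text{const}-x+2\zeta$, where $\zeta\ge0$ vanishes on the support of $\rho$. The first form of Eqn~\eqref{Up} shows that $U^{\rho_p}=O(1+\ln_+x)$. So $2\zeta=x+O(\ln x)$ at infinity. Expanding the quadratic form, we get for all $\nu\in\cM$
\begin{equation}\label{split}
E(\nu)+m_1(\nu)-E(\rho)-1=E(\nu-\rho)+2\int\zeta\,\dd\nu\ge0 .
\end{equation}
Therefore $J_0=E(\rho)$, and $\Phi$ vanishes on $[\bar s,\infty)$.

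\begin{proof}[Proof of Theorem \ref{thII}]
Eqns~\eqref{rhop} and \eqref{cauchy} give
\[
m_1(\nu_z)=\frac{M_1}2(1+z),\qquad m_q(\nu_z)=\frac{M_q}{q+1}\Big(1+\frac{q+1}2z\Big),\qquad E(\nu_z)=E(\nu_0)-z+\frac{q+1}{2q}z^2 .
\]
Hence $s(\nu_z)=\bar s\,r(z)$ and $J(\nu_z)=\varphi(r(z))$. Put $s_1=\bar s\,r(z_1)$. It exceeds $1$ because $\nu_{z_1}$ is a probability measure other than a point mass. The upper bound on $s_1$ follows from $\kappa\ge0$.

Let $s=\bar s\,r(z)>1$ with $z\ge0$. Mixing a measure of mean $1$ with $\rho$ does not increase $J$, so in the definition of $\Phi(s)$ we may require $s(\nu)=s$. After a dilation, $\nu$ has the same $m_1$ and $m_q$ as $\nu_z$. Eqn~\eqref{Uz} then gives
\begin{equation}\label{excess}
J(\nu)=\varphi(s/\bar s)+E(\nu-\nu_z)+2\int\zeta_z\,\dd\nu .
\end{equation}
If $z\le z_1$, the minimum is attained at $\nu_z$. If $z>z_1$, the continuous function $F_{\nu_z}$ is not nondecreasing, so it is at positive $L^2$ distance from all distribution functions. Eqn~\eqref{pos} then gives $\Phi(s)>\varphi(s/\bar s)$.
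\end{proof}

\section{Regime {\bf III} and the full distribution}\label{sec:III}

In the first three parts of this section, $s$ is given and $L$ is as in Theorem \ref{main}.

\subsection{Regularity of the rate function}

\begin{lemma}\label{reg}
We have $\Psi_N(s)\le C\ln L$, and $\Psi_N(s)\le\ln\frac q{1-S}$ if $s\ge\bar s$. On $[s-L^{-4},s+L^{-4}]$, both $\Phi$ and $\Psi_N$ vary by at most $C/N$. Moreover, for each large constant $B$, all large $N$ and all $T\in[0,1)$, $r\in[1,r_0]$,
\begin{equation}\label{push}
s_N(T',r)\ge s_N(T,r)+\frac{B(1-T)}N,\qquad\text{where }T'=T+\frac{B(1-T)}N .
\end{equation}
\end{lemma}

\begin{proof}
The function $\Phi$ is nonincreasing, and it is convex, as one sees by fixing $m_1=1$. A uniform law in $t$ on an interval of length $c\min(1,s-1)$ shows that $\Phi(\frac{1+s}2)\le C\ln L$. So the slope of $\Phi$ is $O(L\ln L)$ on $[s-L^{-4},\infty)$. For $s\ge\bar s$, the pair $(T,r)=(S^{1/q},1)$ gives the stated bound on $\Psi_N$.

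If $T\ge1/2$, then $\partial_Ts_N\ge1$ on $[T,1]$. If $T\le1/2$, the increment of $s_N$ is at least $(T'-T)[(B/2)^{q-1}-q\bar sr_0]$. This proves Eqn~\eqref{push}. Replacing $T$ by $T'$ costs $-\ln(1-B/N)$ in Eqn~\eqref{Psi}. A minimizer has $1-T\ge(1-S)/q$, so $s_N$ gains at least $1/L$. As $\Psi_N$ is nondecreasing above $\bar s$, applying this at $\max(\bar s,s-L^{-4})$ bounds its variation.
\end{proof}

\subsection{Detachment of a single charge}

\begin{proposition}\label{lowH}
If $\bt$ is separated and $|s(\bt)-s|\le L^{-4}/2$, then $H(\bt)\ge N^2\Psi_N(s)-CN\ln L$.
\end{proposition}

\begin{proof}
If $s(\bt)\le\bar s$, this follows from Eqn~\eqref{smear} and Lemma \ref{reg}. Suppose that $s(\bt)>\bar s$, and put $\epsilon=\ln L/N$. By Lemma \ref{reg}, it suffices to show that $H(\bt)/N^2\ge\Psi_N(s(\bt))-C\epsilon$.

\emph{Step 1: reduction to small $\epsilon$.} Lower $t_1$ to $t_2+\eta$. Since $d_1\le C\ln L$, Eqn~\eqref{Gb} shows that $H_0$ increases by at most $CN\ln L$. The mean $m_1$ is multiplied by at most $3(1-\lambda_1)$. This is at most $C(1-S)$, because $\Sigma_q\le\lambda_1^{q-1}$. Applying Eqn~\eqref{crude} to the new configuration, we get $H(\bt)/N^2\ge-\ln(1-S)-C-C\epsilon$. By Lemma \ref{reg}, this is enough when $\epsilon$ is bounded below. So we may assume that $\epsilon$ is as small as we like.

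Translate $\bt$ so that $H_0(\bt)=N^2J_0$. Then $H(\bt)=N^2\ln m_1$. We may assume that $\ln m_1\le C\ln L$, since otherwise there is nothing to prove. In particular $\ln x_1\le C\ln L$.

\emph{Step 2: the bulk.} For $r=r(z)\in[1,r_0]$, let $\nu^r$ be the dilate of $\nu_z$ with energy $J_0$. The dilation factor is continuous in $r$. We have $m_1(\nu^r)=e^{\varphi(r)}$, and $Y(r):=m_q(\nu^r)=\bar sre^{q\varphi(r)}$ is increasing. By Eqn~\eqref{Uz},
\[
U^{\nu^r}(x)=A_r-\alpha_rx+\beta_rx^q+\zeta^r(x),\qquad A_r-\alpha_re^{\varphi(r)}+\beta_rY(r)=J_0 .
\]
Here the coefficients are bounded, $\alpha_r\ge c$, $\beta_r\ge0$, $\beta_1=0$, and $\zeta^r$ is a dilate of $\zeta_z$. There is also a constant $C_1$ such that $U^{\nu^r}(x)\ge A_r-C_1\alpha_r\ln x$ for all $x\ge2$ and all $r\in[1,r_0]$.

Choose $R\ge3$ such that $C_1\ln x\le(1-1/q)x$ for $x\ge R$. Then choose $r_1\in(1,r_0)$ such that $\zeta^r\ge0$ on $(0,R]$ for all $r\le r_1$. This is possible because the bracket in Eqn~\eqref{Uz} is positive on any bounded interval when $|a|$ is small.

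Call $x_i$ an outlier if $x_i>R$. Let $X_1$ and $X_q$ be the contributions of the other points to $m_1$ and $m_q$. Since $E(\nu_\bt-\nu^r)\ge0$, Eqn~\eqref{smear} gives $\int U^{\nu^r}\dd\nu_\bt\le J_0+C\epsilon$. For $r\le r_1$ this implies
\[
X_1+\frac{C_1}N\sum_{\rm outliers}\ln x_i\ge e^{\varphi(r)}+\frac{\beta_r}{\alpha_r}\big(X_q-Y(r)\big)-C\epsilon .
\]
Take the $r\in[1,r_1]$ for which $Y(r)$ is closest to $X_q$. Then the middle term on the right is nonnegative.

\emph{Step 3: merging the outliers.} Let $x_*^q$ be the sum of the $q$-th powers of the outliers, and put $X=m_1-x_*/N$. If there are outliers, concavity of $u\mapsto u^{1/q}$ gives
\[
x_*\le x_1+\frac1q\sum_{{\rm outliers},\ i\ge2}x_i .
\]
So each outlier other than $x_1$ adds at least $(1-1/q)x_i/N\ge C_1\ln x_i/N$ to $X-X_1$. Step 2 and the bound on $\ln x_1$ now give
\begin{equation}\label{X}
X\ge e^{\varphi(r)}-C\epsilon .
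\end{equation}
With $T=x_*/(Nm_1)$, we have the exact identities
\[
H(\bt)/N^2=\ln X-\ln(1-T),\qquad s(\bt)=N^{q-1}T^q+(1-T)^qX_q/X^q .
\]
Suppose first that $X_q\le Y(r_1)$. Then $X_q\le Y(r)$, so $X_q/X^q\le\bar sr'$ with $r'=r(1+C\epsilon)\le r_0$. The pair $(T,r')$ is admissible for $\Psi_N(s(\bt))$, and $\varphi(r')\le\ln X+C\epsilon$ by Eqn~\eqref{X}. This is the claim.

Suppose now that $X_q>Y(r_1)$. Then $r=r_1$, so $\ln X\ge\varphi(r_1)/2>0$ and $X_q/X^q\le R^q$. The pair $\big(T+(1-T)RN^{1/q-1},\,1\big)$ is therefore admissible. Its cost is $-\ln(1-T)+o(1)$, which is at most $H(\bt)/N^2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Upper bound on $Zp_N(s)$.} By Eqns~\eqref{ds} and \eqref{spread}, the integrand of Eqn~\eqref{dens} is at most $L^Ce^{-\theta H(\tilde\bt)}$. Proposition \ref{lowH} applies to $\tilde\bt$, and the region $D\le L^3$ has volume at most $L^{3N}$. By Eqn~\eqref{conf}, the remaining region contributes at most $C^Ne^{-\theta L^3/4}$. This is negligible, because $N^2\Psi_N(s)\le CL^2\ln L$. Hence
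\[
\ln\big(Zp_N(s)\big)\le-\theta N^2\Psi_N(s)+CN\ln L .
\]

\emph{Lower bound on $Zp_N(s)$.} We first construct separated configurations $\bt^\pm$ with $s(\bt^-)\le s\le s(\bt^+)$, both satisfying
\begin{equation}\label{goal}
H\le N^2\Psi_N(s)+CN\ln L .
\end{equation}
For $\bt^-$, take $\nu$ of mean $1$ with $s(\nu)\le s-L^{-4}$ and $J(\nu)\le\Phi(s-L^{-4})+1/N$. Then apply Lemmas \ref{disc} and \ref{reg}.

For $\bt^+$, let $(T,r)$ be a minimizer in Eqn~\eqref{Psi} at the point $\max(s,\bar s)$, and let $T'$ be as in Eqn~\eqref{push}. Apply Lemma \ref{disc} to the dilate of $\nu^r$ with mean $1$, and then add $NT'/(1-T')$ to $x_1$. This lowers $H_0$ and leaves $m_1\le1/(1-T')$, so Eqn~\eqref{goal} holds. Moreover $s(\bt^+)\ge s_N(T',r)-C(1-T)/N$, with $C$ independent of $B$. This is at least $s$ for a large enough $B$.

Since $H$ is convex, the segment from $\bt^-$ to $\bt^+$ contains a separated $\bt^*$ which satisfies Eqn~\eqref{goal} and $s(\bt^*)=s$. Consider the box $|d_1-d_1^*|\le\eta^2$, $|d_k-d_k^*|\le\eta^5$ for $k\ge2$. On this box,
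\[
|\partial H/\partial d_k|\le CN^2/\eta,\qquad |\partial s/\partial d_k|\le CN^{q-1},\qquad \partial s/\partial d_1\ge cL^{-2}\eta .
\]
So $H$ stays within $1$ of $H(\bt^*)$. Also, for each $(d_2,\dots,d_{N-1})$ in the box, the equation $s(\bt)=s$ has its solution $d_1$ in the box. Eqn~\eqref{dens} now gives
\[
\ln\big(Zp_N(s)\big)\ge-\theta N^2\Psi_N(s)-CN\ln L .
\]

\emph{Normalization.} Integrating the last bound over $[\bar s-1/N,\bar s]$ gives $\ln Z\ge-CN\ln N$. Eqn~\eqref{crude} gives $\ln Z\le CN\ln N$. \qed

\subsection{Transition {\bf II}-{\bf III}}

\begin{proof}[Proof of Corollary \ref{corIII}]
In each case the claimed order exceeds $N\ln N$, so we only need the asymptotics of $\Psi_N$. Put $\delta=s-\bar s$, consider pairs with $s_N(T,r)=s$, and write $W=N^{q-1}T^q$.

In cases (i) and (ii) we have $\delta=W+\bar s(r-1)+O(T)$ and $N\delta\to\infty$. This forces $T=o(\delta)$. Indeed, $T\ge c\delta$ would give both $W=O(T)$ and $W/T=(NT)^{q-1}\to\infty$. Thus
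\[
\bar s(r-1)=\delta-W+o(\delta),\qquad -\ln(1-T)\sim N^{1/q-1}W^{1/q}.
\]
In case (i), every $W\in[0,\delta]$ occurs. Writing $W=wN^{-(q-1)/(2q-1)}$ and using Eqn~\eqref{v}, we obtain $I(y)$. The point $w=0$ is optimal if and only if $y\le vw^{1/q-1}+w/2$ for all $w>0$. The right side has its unique minimum $y_c$ at $w_c=2(q-1)y_c/(2q-1)$. The one-sided derivatives of $I$ at $y_c$ are therefore $y_c/v$ and $(y_c-w_c)/v$.

In case (ii), a pair with $r=1$ has cost equivalent to $N^{1/q-1}\delta^{1/q}$, which tends to $0$. So the optimal pair has $r\to1$ and $W\to\delta$, and it cannot do better at leading order. In case (iii), every pair has $T^q=S+O(N^{1-q})$, and $r=1$ is possible.
\end{proof}

\section{Regime {\bf I}}\label{sec:I}

We now prove Theorem \ref{thI}.

\subsection{The critical point}

For $b>\mu$ we have the beta integral
\[
\int_0^\infty\frac{\cosh\mu\xi}{\cosh^b\xi}\,\dd\xi=\frac{2^{b-2}}{\Gamma(b)}\,\Gamma\Big(\frac{b+\mu}2\Big)\Gamma\Big(\frac{b-\mu}2\Big).
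\]
Comparing with the moments \eqref{MB}, we see that $\omega$ is the law of $x=1/\cosh\xi$, where $\xi>0$ has density proportional to $\cosh(\mu\xi)/\cosh\xi$. Eqn~\eqref{rhop} becomes
\[
\rho_1(t)\propto\frac{\sinh\mu\xi}{\cosh\xi},\qquad
\frac{\rho_q(t)}{\rho_1(t)}=\frac{q\mu\int_0^\xi\cosh(\mu u)\cosh^{q-1}u\,\dd u}{\sinh(\mu\xi)\cosh^{q-1}\xi}.
\]
The derivatives of the last numerator and denominator have ratio $q\mu/(\mu+(q-1)\tanh\mu\xi\,\tanh\xi)$, which decreases in $\xi$. Hence $\rho_q/\rho_1$ increases in $t$, and $\kappa=q\mu/(q-1+\mu)$. With Eqn~\eqref{z1}, this gives the value of $s_1$.

\subsection{Transition {\bf I}-{\bf II}}

The increasing function $\Delta=\rho_q/\rho_1-\kappa$ equals
\[
\Delta(t)=\frac{\kappa(q-1)\int_0^\xi\cosh(\mu u)\cosh^{q-1}u\,(1-\tanh\mu u\,\tanh u)\,\dd u}{\sinh(\mu\xi)\cosh^{q-1}\xi}.
\]
The integrand is $\asymp e^{(q-1-\mu)u}$. As $t\to-\infty$ we have $\xi=-t+O(1)$, so $\rho_1(t)\asymp e^{(1-\mu)t}$ and
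\begin{equation}\label{Delta}
\Delta(t)\asymp e^{2\mu t},\qquad |t|\,e^{2\mu t},\qquad e^{(q-1+\mu)t}
\end{equation}
for $q>1+\mu$, $q=1+\mu$ and $q<1+\mu$ respectively.

Let $s=\bar s\,r(z)$ with $z$ slightly above $z_1$. The density of $\nu_z$ is $a\rho_1(\Delta-\epsilon)$, where $\epsilon=1-\kappa-1/a\asymp s_1-s$. Define $t_\epsilon$ by $\Delta(t_\epsilon)=\epsilon$, and put $\Xi=\epsilon\,e^{(1-\mu)t_\epsilon}$. In view of Eqn~\eqref{Delta}, it remains to prove that
\[
\Phi(s)-\varphi(s/\bar s)\asymp\Xi^2 .
\]

For $t\le t_\epsilon-C$ we have $\Delta\le\epsilon/2$, and therefore $F_{\nu_z}(t)\le-c\epsilon e^{(1-\mu)t}$. Distribution functions are nonnegative, so Eqns~\eqref{excess} and \eqref{pos} give the lower bound.

For the upper bound, Eqn~\eqref{Delta} shows that $F_{\nu_z}$ vanishes at some $t_0\in[t_\epsilon,t_\epsilon+C]$. Let $\gamma$ be the restriction of $\nu_z$ to $t\le t_0$. It has mass zero, and its density is bounded in absolute value by $C\Xi e^{(1-\mu)(t-t_0)}$. On measures of mass zero $E$ is translation invariant, so $E(\gamma)\le C\Xi^2$. The moments $m_1(\gamma)$ and $m_q(\gamma)$ are $O(\Xi)$.

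The functions $1,x,x^q$ are linearly independent. So there is a signed measure $\gamma'$ on $-2\le t\le-1$, with density $O(\Xi)$, which has the same mass, $m_1$ and $m_q$ as $\gamma$. For small $\epsilon$, $\nu=\nu_z-\gamma+\gamma'$ is a probability measure carried by $t\le0$. Eqn~\eqref{excess} gives $J(\nu)-\varphi(s/\bar s)=E(\gamma'-\gamma)\le C\Xi^2$. \qed

\appendix

\section{Moments of the gas against a wall}\label{app:M}

For $t>0$, the function $g(t)=\ell+t-\int G(t-t')\,\dd\omega(t')$ is concave and nonnegative, with slope $1$ at infinity. So $g(t)=g(0^+)+t+\int_0^\infty\min(t,u)j(u)\,\dd u$, where $j=-g''\ge0$. Eqn~\eqref{cp} becomes
\[
\frac1{M_p}=1+g(0^+)\,p+\int_0^\infty(1-e^{-pu})j(u)\,\dd u .
\]
By analytic continuation and continuity this holds for $\operatorname{Re}p\ge0$. In that half-plane, $1\le|1/M_p|\le C(1+|p|)$.

For $f\in C_c^\infty(\mathbb R)$ we have $\int gf''=-\int U^\omega f''$. By Eqn~\eqref{tent}, this reads
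\begin{multline*}
f(0)-g(0^+)f'(0)+\int_0^\infty\big(f(0)-f(u)\big)j(u)\,\dd u\\
=\int\dd\omega(t)\Big[f(t)+\int_0^\infty\big(2f(t)-f(t+u)-f(t-u)\big)G''(u)\,\dd u\Big].
\end{multline*}
Dominated convergence extends this identity to $f(t)=e^{-ikt}$. We get $1/M_{ik}=A(k)M_{-ik}$, that is, $|M_{ik}|^2=1/A(k)$. The function $\ln|M_p|$ is harmonic in the right half-plane, continuous up to the boundary, and of logarithmic growth. It therefore equals the Poisson integral of its boundary values, which is Eqn~\eqref{Mp}.

For the examples we use $2\int_0^\infty(1-\cos ku)u^{-2}\dd u=\pi|k|$ and
\[
\int_0^\infty\frac{1-\cos ku}{2\sinh^2(u/2)}\,\dd u=\pi k\coth\pi k-1,\qquad
\int_0^\infty\frac{1-\cos ku}{2\cosh^2(u/2)}\,\dd u=1-\frac{\pi k}{\sinh\pi k}.
\]
In the order of the table, $A(k)$ equals
\[
\frac{\pi k\,(\cosh\pi k-n/2)}{\theta\sinh\pi k},\qquad 2\pi k\coth2\pi k,\qquad \frac{2\pi|k|}{1-e^{-2\pi|k|}} .
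\]
The right sides of Eqns~\eqref{MB} and \eqref{MW} are analytic in the right half-plane, and continuous and without zeros on its closure. By Stirling's formula, the logarithms of their moduli grow logarithmically. By the reflection formula, their squared moduli at $p=ik$ equal $1/A(k)$. The same Poisson integral thus identifies them with $M_p$.

\section{Gaussian fluctuations}

We prove Theorem \ref{thG}. The main point is that, for our convex gas, the Brascamp--Lieb upper bound and the Cram\'er--Rao lower bound on the variance have the same limit.

\subsection{Releasing the trace}

For a large constant $C_0$, put
\[
\cE(\bt)=\frac{H_0(\bt)}{N^2}+m_1-J_0-1+\frac{C_0\ln N}N=\frac{H(\bt)}{N^2}+(m_1-1-\ln m_1)+\frac{C_0\ln N}N .
\]
Let $\mathbb P_0$ be the law on configurations with density proportional to $e^{-\theta N^2\cE}$. Under $\mathbb P_0$, the gaps have their original law and are independent of $m_1$. Apply Eqns~\eqref{smear}, \eqref{split} and \eqref{pos} to $\nu_{\tilde\bt}$, with $L=N$. For a constant $R_0$ beyond the support of $\rho$, we obtain
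\begin{equation}\label{control}
\int(F_\bt-F_\rho)^2\,\dd t+\frac1N\sum_{x_i>R_0}x_i\le C\cE(\bt).
\end{equation}
Call $\bt$ \emph{good} if $N\cE(\bt)\le2\ln^5N$. A good configuration has $x_1\le C\ln^5N$. Its empirical measure converges to $\rho$, weakly and with all moments $m_p$, uniformly over good configurations.

Let $\chi_0\ge0$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $R_N=\ln^6N$, $f(x)=x^q\chi_0(x/R_N)$ and $m_f=N^{-1}\sum f(x_i)$. Choose $\Lambda\in C_c^\infty(\mathbb R^2)$ with $\Lambda(a,b)=b/a^q-\bar s$ near $(1,\bar s)$, and define
\[
X=N\Lambda(m_1,m_f).
\]
On good configurations $X=N(s(\bt)-\bar s)$. Cutting $x$ and $f$ with $\chi_0(x/R_0)$ and using Eqn~\eqref{control}, we get on all configurations
\begin{equation}\label{Xb}
|X|\le CN\big(\sqrt\cE+R_N^{q-1}\cE\big).
\end{equation}

For $|\tau|\le\tau_N=\sqrt N\ln^2N$, let $\mathbb P_\tau\propto e^{\tau X}\mathbb P_0$, with expectation $\langle\cdot\rangle_\tau$. Eqn~\eqref{crude} and $\ln Z=O(N\ln N)$ give $\langle\cE\rangle_0\le C\ln N/N$. Hence $\langle|X|\rangle_0\le C\sqrt{N\ln N}$, and Jensen's inequality gives $\langle e^{\tau X}\rangle_0\ge e^{-C\tau_N^2}$. By Eqn~\eqref{Xb}, we also have $|\tau X|\le\theta N^2\cE/2+C\tau_N^2$. Using Eqn~\eqref{crude} again, we find
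\begin{equation}\label{tail}
\mathbb P_\tau(N\cE>u)\le e^{-cNu}\qquad\text{for }u\ge\ln^5N .
\end{equation}
In particular $\langle X\rangle_0=N(\langle s\rangle-\bar s)+O(e^{-N})$. This proves the claim on the mean.

\subsection{Convergence of the variance}

The density of $\mathbb P_\tau$ is proportional to $e^{-W}$, with $W=\theta N^2\cE-\tau X$. Define
\begin{align*}
Q_\bt(u)&=\frac1{N^2}\sum_{i\ne j}G''(t_i-t_j)(u_i-u_j)^2+\frac1N\sum_ix_iu_i^2,\\
Q(h)&=\iint G''(t-t')\big(h(t)-h(t')\big)^2\dd\rho\,\dd\rho+\int e^th^2\,\dd\rho .
\end{align*}
The first two $t$-derivatives of $f$ are $O(R_N^{q-1}x)$, and $m_1$ is bounded on the support of $\Lambda$. Hence $|\nabla^2X(u,u)|\le CR_N^{2q}\sum x_iu_i^2$. It follows that, uniformly on all configurations,
\[
\nabla^2W=(1+o(1))\,\theta N^2Q_\bt .
\]
Let $\psi=q(x^q-\bar sx)$. Let $v_*$ be the supremum of $2\int\psi h\,\dd\rho-Q(h)$ over smooth functions $h(t)$ which are bounded with all their derivatives. Then $0<v_*\le\int\psi^2e^{-t}\dd\rho<\infty$. We claim that
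\begin{equation}\label{var}
\Var_\tau X\to v_*/\theta\qquad\text{uniformly for }|\tau|\le\tau_N .
\end{equation}

\emph{Lower bound.} For $h$ as above, let $D_h=\sum h(t_i)\partial_i$ and $\delta_h=D_hW-\sum h'(t_i)$. The flow of $D_h$ preserves the order of the points. By \eqref{A}, $D_hW$ and $D_h^2W$ are bounded by $CN^2(1+m_1)$. So we can integrate by parts without boundary terms, which gives
\begin{equation}\label{ibp}
\langle\delta_hY\rangle_\tau=\langle D_hY\rangle_\tau,\qquad \langle\delta_h^2\rangle_\tau=\Big\langle\nabla^2W(h,h)+\sum_ih'(t_i)^2\Big\rangle_\tau
\end{equation}
for the functions $Y$ used below. The kernel $G''(t-t')(h(t)-h(t'))^2$ is bounded, and continuous off the diagonal. By Eqn~\eqref{tail}, we get $N^{-2}\langle\delta_h^2\rangle_\tau\to\theta Q(h)$ and $N^{-1}\langle D_hX\rangle_\tau\to\int\psi h\,\dd\rho$. The lower bound follows by expanding $\Var_\tau\big(X-\delta_h/(\theta N)\big)\ge0$.

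\emph{Upper bound.} The Brascamp--Lieb inequality \cite{BL} applies to a density proportional to $e^{-W}$ on a convex domain, with $\nabla^2W$ positive definite. It states that $\Var X\le\langle\nabla X\cdot(\nabla^2W)^{-1}\nabla X\rangle$. Here it gives
\[
\theta\Var_\tau X\le(1+o(1))\langle V\rangle_\tau,\qquad V(\bt)=\max_{u\in\mathbb R^N}\Big\{\frac2N\sum_iu_i\partial_iX-Q_\bt(u)\Big\}.
\]
We have $V\le N^{-1}\sum(\partial_iX)^2/x_i$. This is at most $CR_N^{2q}$ everywhere, and at most $C$ on good configurations. So it suffices to show that $\limsup V\le v_*$ along any sequence of good configurations.

Along such a sequence, the maximizer $u$ satisfies $Q_\bt(u)=V\le C$. The measures $N^{-1}\sum\delta_{(t_i,u_i)}$ are therefore tight. Pass to a subsequence with limit $\pi$, and let $h(t)$ be the conditional mean of $u$ given $t$ under $\pi$. Lower semicontinuity and Jensen's inequality give $\liminf Q_\bt(u)\ge Q(h)$.

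The derivative $\partial_iX$ is a combination of $x_i^q$ and $x_i$ whose coefficients tend to those of $\psi$. The products $u_i\partial_iX$ are uniformly integrable, since $\sqrt{x_i}\,u_i$ is bounded in $L^2$ and $\partial_iX/\sqrt{x_i}$ is bounded in $L^4$. Hence
\[
\limsup V\le2\int\psi h\,\dd\rho-Q(h).
\]
It remains to make $h$ smooth. Truncating $h$ at a high level does not increase $Q$, and it changes $\int\psi h\,\dd\rho$ arbitrarily little. So we may take $h$ bounded, and extend it by $0$ outside the support of $\rho$. By Eqn~\eqref{rhop}, $\rho(t)\le e^b\rho(t-b)$ for $b\ge0$. Hence $Q(h(\cdot-b))\le e^{2b}Q(h)$. A smooth average $h_\epsilon$ of these translates over $b\in[0,\epsilon]$ thus satisfies $Q(h_\epsilon)\le e^{2\epsilon}Q(h)$. Also $\int\psi h_\epsilon\,\dd\rho\to\int\psi h\,\dd\rho$ as $\epsilon\to0$. This proves Eqn~\eqref{var}.

The second derivative of $\ln\langle e^{\tau X}\rangle_0$ is $\Var_\tau X$. So under $\mathbb P_\tau$, uniformly for $|\tau|\le\tau_N/2$, the variable $X-\langle X\rangle_\tau$ converges in law to a centered Gaussian of variance $v_*/\theta$.

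\subsection{Local estimate}

Let $\chi=\chi_0(N\cE/\ln^5N)^2$, which vanishes off good configurations. Fix $h\in C_c^\infty(\mathbb R)$ with $\int\psi h\,\dd\rho=1$, and put $b=D_hX/N$. On good configurations we have $b\to1$, $D_hb=O(1)$ and $D_h\cE=O(1)$. In particular $|D_h\chi|\le CN\sqrt\chi$. For a test function $\phi$, Eqn~\eqref{ibp} and the Cauchy--Schwarz inequality give
\[
\big|\langle\chi\,\phi'(X)\rangle_\tau\big|=\frac1N\Big|\Big\langle\phi(X)\Big(\frac{\chi\,\delta_h}b-D_h\frac\chi b\Big)\Big\rangle_\tau\Big|\le C\big\langle\chi\,\phi(X)^2\big\rangle_\tau^{1/2}.
\]
Bounding the right side by $C\|\phi\|_\infty$ shows that $X$ has a density $g_\tau\le C$ under the measure $\chi\,\mathbb P_\tau$. The same inequality then gives $\|g_\tau'\|_{L^2}\le C$. So the $g_\tau$ are equicontinuous, and convergence in law yields $g_\tau(\langle X\rangle_\tau)\to\sqrt{\theta/(2\pi v_*)}$.

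If $|y-\langle X\rangle_0|\le2\sqrt N\ln N$, Eqn~\eqref{var} provides $\tau=O(\sqrt N\ln N)$ with $\langle X\rangle_\tau=y$. For this $\tau$,
\begin{equation}\label{local}
g_0(y)=g_\tau(y)\exp\Big\{-\int_0^\tau u\Var_uX\,\dd u\Big\}=(1+o(1))\sqrt{\frac\theta{2\pi v_*}}\,e^{-(1+o(1))\theta(y-\langle X\rangle_0)^2/(2v_*)} .
\end{equation}

Now insert $1=\chi+(1-\chi)$ in Eqn~\eqref{dens}, averaged over the independent variable $m_1$. The weight $\chi$ has compact support in the open set of configurations. So its contribution to $p_N(s)$ is continuous in $s$, and equals $Ng_0(N(s-\bar s))$.

Where $\chi<1$, one of $H$ and $N^2(m_1-1-\ln m_1)$ exceeds $N\ln^5N/3$. In the first case, Eqns~\eqref{ds}, \eqref{spread} and \eqref{crude} bound the integrand of Eqn~\eqref{dens} by $e^{-\theta H/2+CN\ln N}$. With Eqn~\eqref{conf}, its integral is at most $e^{-cN\ln^5N}$. The second event has probability at most $e^{-cN\ln^5N}$ and is independent of the gaps, while $p_N(s)\le e^{CN\ln N}$. Both contributions are negligible compared with Eqn~\eqref{local}. Together with Eqns~\eqref{tail} and \eqref{var}, this proves Theorem \ref{thG} with $v_*$ in place of $v$.

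Finally, take $s=\bar s-\frac12N^{-1/2}\ln N$. What we have just proved gives $-\ln p_N(s)\sim\theta N\ln^2N/(8v_*)$. Theorems \ref{main} and \ref{thII} give $-\ln p_N(s)\sim\theta N\ln^2N/(8v)$. Hence $v_*=v$. \qed

\end{document}
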